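# On the Transitivity of Causal Location-Scale Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery with restricted noise models assumes that the restriction holds for the variables that happen to be measured. Linear models keep their form when mediators are hidden, whereas the standard non-linear models do not. We determine which classes of location-scale noise models (LSNMs), $Y=f(X)+g(X)N$, survive this operation. Among classes that can add two causes, there are exactly two maximal ones. The first is the linear class. The second has Cauchy noise, and $f+ig$ extends to a holomorphic map into the upper half-plane. The result holds for all continuous mechanisms and all noise densities, without moment assumptions. For a bounded mechanism with a positive continuous noise density, one hidden mediator already forces the holomorphic form up to sign. The holomorphic class is non-linear and non-parametric, and it admits an exact version of path analysis. Its causal graph is identifiable unless a mechanism is fractional linear in a parent. For a Cauchy cause and a scale bounded away from zero, the causal direction can be estimated consistently by sorting the data.

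## 1 Introduction

Whether $X$ causes $Y$ or $Y$ causes $X$ can be read off their joint distribution only if the structural causal model is restricted. Well-known restrictions are linear non-Gaussian models (Shimizu et al., 2006), additive noise models (ANMs; Hoyer et al., 2009) and post-nonlinear models (Zhang & Hyvärinen, 2009). Immer et al. (2023) and Strobl & Lasko (2023) studied identifiability for LSNMs, in which the cause controls both the location and the scale of the effect.

Measured variables, however, rarely act on each other directly. If $X\to Z\to Y$ and $Z$ is not recorded, a restriction that holds for both steps need not hold for the pair $(X,Y)$. Linear models are *transitive* in this sense, but non-linear ANMs and post-nonlinear models are not (Spirtes & Zhang, 2016; Cai et al., 2019). Their validity thus depends on which variables the experimenter chose to record.

Hiding a mediator in an ANM typically makes the noise heteroscedastic, so LSNMs are a natural place to look for a remedy. As an example, let $N_1,N_2$ be independent standard Cauchy variables and
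$$Z=\cos X+(2+\sin X)N_1,\qquad Y=\cos Z+(2+\sin Z)N_2 .$$
Given $X=x$, the effect $Y$ is distributed exactly as
$$e^{-2-\sin x}\cos(\cos x)+\big(2+e^{-2-\sin x}\sin(\cos x)\big)N,$$
with $N$ standard Cauchy. The reason is that each step has $f+ig=F$ with $F(z)=2i+e^{iz}$, and the composite has $F\circ F$.

This raises three questions. Which classes of LSNMs are *transitive*? Is a non-linear transitive class still *identifiable*? Can its causal direction be *estimated* without modelling the hidden variables?

**Contributions.** In Sec. 2, we prove our main result: a transitive class that can add two causes is either linear or holomorphic with Cauchy noise (Theorem 1). For bounded mechanisms, we derive the holomorphic form from a single mediator and without addition (Theorem 2). In Sec. 3, we compute total effects in the holomorphic class and prove identifiability of its graph. In Sec. 4, we give a consistent cause-effect score that needs no regression. All proofs are in Appendix A.

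## 2 Transitivity of LSNMs

Let $\mathbb H$ be the open upper half-plane and $\overline{\mathbb H}=\mathbb H\cup\mathbb R$. For $\zeta=m+is\in\overline{\mathbb H}$, we write $\mathrm C(\zeta)$ for the Cauchy law with location $m$ and scale $s$. It is a point mass if $s=0$.

**Definition 1 (Mechanisms).** An *LSNM* with $k\ge0$ parents is a Markov kernel that sends $x\in\mathbb R^k$ to the law of $f(x)+g(x)N$, where $f$ and $g>0$ are continuous and $N$ has a density. It is

- *linear* if $f$ is affine and $g$ is constant;
- *holomorphic* if it equals $x\mapsto \mathrm C(F(x))$ for a continuous $F:\overline{\mathbb H}^k\to\mathbb H$ that is holomorphic on $\mathbb H^k$.

Holomorphic mechanisms form a non-parametric family. For any smooth, compactly supported $f$ and all large $c$, the function
$$F(z)=ic+\frac1{\pi i}\int\frac{f(t)}{t-z}\,dt$$
defines one with location $f$. Its scale is $c$ plus the Hilbert transform of $f$. Parents may also interact, as in $F(z_1,z_2)=2i+(z_1+i)^{-1}(z_2+i)^{-1}$.

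**Definition 2 (Transitive class).** A *class* $\mathcal C$ is a set of LSNMs that is closed under changes of units, i.e., under increasing affine maps of each parent and of the effect. A *network* over $\mathcal C$ is a finite directed acyclic graph (DAG) in which some source nodes are inputs. Every other node is generated from its parents by a member of $\mathcal C$, with independent noise. The class is *transitive* if, in every network, the law of each non-input node, as a function of the inputs, is an LSNM.

This requirement is deliberately weak. Different members may use different noise laws, and a composite need not belong to $\mathcal C$ or share its noise with any member.

**Theorem 1.** *Let $\mathcal C$ be a class that contains a linear mechanism depending on at least two parents. Then $\mathcal C$ is transitive if and only if all its members are linear or all its members are holomorphic.*

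In particular, if one member has Gaussian, Laplace, uniform or any other non-Cauchy noise, transitivity forces the whole class to be linear. The same holds if some linear member has a negative coefficient. No choice of non-linearity makes the Gaussian LSNMs used by Immer et al. (2023) a transitive extension of linear Gaussian models.

The proof uses hidden mediators on parallel paths. These first force heteroscedastic noise to be stable. Averaging copies of a mechanism then rescales its noise while leaving $f$ fixed, which is incompatible with a non-constant $g$. The only stable law that averaging leaves unchanged is the Cauchy law.

One may suspect that the conclusion is an artefact of parallel paths. The next result shows that it already arises in the shortest chain. For one-parent kernels, let $\tilde K\circ a\circ K$ denote applying $K$, then the map $a$, then $\tilde K$.

**Theorem 2.** *Let $K$ and $\tilde K$ be non-constant one-parent LSNMs, possibly equal, with positive continuous noise densities on $\mathbb R$. Assume that $f$ and $\log g$ are bounded for $K$. Then $K\circ a\circ K$ and $\tilde K\circ a\circ K$ are LSNMs for every increasing affine map $a$ if and only if each of $K,\tilde K$ is holomorphic, possibly after changing the sign of its effect.*

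Hence one saturating mechanism determines the form of every mechanism that can follow it. The proof is different from that of Theorem 1. It shows that the noise law is a mixture of arbitrarily small affine perturbations of itself, which places it in Pearson's family. Within that family, only the Cauchy law leaves room for a bounded mechanism.

## 3 Identifiability of Holomorphic LSNMs

### 3.1 Total Effects

In linear models, coefficients multiply along paths. In holomorphic models, the functions $F$ compose.

**Theorem 3.** *Consider a network with holomorphic mechanisms $F_j$ and input values $x$. Set $z_j=x_j$ at the inputs and $z_j=F_j(z_{\mathrm{pa}(j)})$ elsewhere. Then each non-input node $X_j$ has law $\mathrm C(z_j(x))$, and this kernel is a holomorphic LSNM.*

An intervention turns a node into an input, so the theorem gives the law of every variable under every intervention. We write $\mathrm C(F_{X\to Y}(x))$ for the law of $Y$ under $\mathrm{do}(X=x)$ when no other input affects it.

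The theorem also covers partially observed graphs. Hide non-input nodes such that none of them reaches two observed nodes along directed paths with hidden interior. Each observed node and the hidden nodes that reach it in this way form a network, and these networks use disjoint noise variables. The observed variables therefore follow a holomorphic model again.

With hidden confounders, we obtain a non-linear form of the instrumental variable ratio.

**Corollary 1.** *Let $U$ be the only input of a holomorphic network, drawn with a positive density independently of the noise. Suppose that every directed path from $U$ to $Y$ passes through $X$, and that $F_{U\to X}$ is not constant. Then*
$$F_{U\to Y}=F_{X\to Y}\circ F_{U\to X},$$
*and the law of $(U,X,Y)$ determines the law of $Y$ under $\mathrm{do}(X=x)$ for every $x$.*

### 3.2 The Causal Graph

We call a function *fractional linear* if it has the form $(ax+b)/(cx+d)$ with complex coefficients. Constants are included.

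**Theorem 4.** *Let a distribution be generated on a DAG $\mathcal G$ whose roots have positive continuous densities and whose other nodes have holomorphic mechanisms. Assume that for each edge $j\to k$, the map $x_j\mapsto F_k$ is not fractional linear for some real values of the other parents.*

*Suppose the same distribution is generated on $\mathcal G'$ by roots with positive continuous densities and by LSNMs with Cauchy noise, each depending on all its parents. Then $\mathcal G'=\mathcal G$.*

By Theorems 3 and 4, the direction of $X\to Y$ is identifiable among Cauchy LSNMs through any hidden holomorphic network of mediators, unless $F_{X\to Y}$ is fractional linear.

The exception cannot be dropped. For standard Cauchy $X$ and $F(x)=(2ix-1)/(x+2i)$, the joint density is proportional to $1/\big((xy+1)^2+4(x-y)^2\big)$, which is symmetric in $x$ and $y$.

## 4 Cause-Effect Inference

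Immer et al. (2023) compare the likelihoods of fitted forward and backward models. For the holomorphic class, the fitting step can be omitted. Given an iid sample of size $T$, let $y_{[1]},\dots,y_{[T]}$ be the $y$-values listed in increasing order of $x$. Define
$$S_{X\to Y}=\log \mathrm{IQR}(y)-\frac1{T-1}\sum_{t=1}^{T-1}\log\big|y_{[t+1]}-y_{[t]}\big|,$$
where IQR is the sample interquartile range. Define $S_{Y\to X}$ symmetrically, and choose the direction with the larger score. This takes $O(T\log T)$ time and has no tuning parameter.

**Theorem 5.** *Let $X$ be Cauchy, and let $Y$ given $X$ be a holomorphic LSNM with $\inf g>0$. In probability, $S_{X\to Y}$ converges to the mutual information $\mathrm I(X;Y)$, and $S_{Y\to X}$ converges to a limit that is at most $\mathrm I(X;Y)$. The inequality is strict unless $F$ is fractional linear.*

The asymmetry comes from the logarithmic Hardy–Littlewood–Sobolev inequality, whose extremals on the line are exactly the Cauchy laws.

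## 5 Related Work

Identifiability of LSNMs was studied by Khemakhem et al. (2021) for Gaussian noise, and by Immer et al. (2023) and Strobl & Lasko (2023) for general smooth noise. Xia et al. (2026) treat DAGs. These works assume that the observed variables follow the model.

Spirtes & Zhang (2016) raised the problem of indirect non-linear relations. Cai et al. (2019) respond by modelling a cascade of ANMs with its latent noise variables. Meier et al. (2025) show that non-linear mediation destroys the additive decomposition, and propose a diffusion-based method. Luo et al. (2026) study when additive and post-nonlinear forms survive aggregation. We are not aware of an earlier classification of transitive LSNM classes.

The fact that holomorphic maps preserve Cauchy laws is classical. Letac (1977) determined the deterministic maps that preserve the Cauchy family, and Knight (1976) characterized this family by projective invariance. McCullagh (1996) developed the complex parametrization. On the disc, our one-parent kernels are the integral kernels of composition operators (Sarason, 1990). Their fractional linear case appears in circular statistics (Kato et al., 2008; Kato, 2009), and the example after Theorem 4 is of this kind. Theorem 3 is an iterated use of the same principle. Our main contribution is the converse, in which neither the noise law nor any smoothness of the mechanism is given.

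The last step in the proof of Theorem 2 follows the chain-rule argument for harmonic morphisms (Fuglede, 1978). Theorem 4 combines the polynomial argument for Cauchy conditionals (Arnold et al., 1999) with sink removal as in Peters et al. (2014). Our score resembles the slope estimator of Janzing et al. (2012) and the neighbour statistic of Chatterjee (2021).

## 6 Conclusion

We asked when a location-scale assumption can hold regardless of which mediators are measured. Among classes that can add causes, exactly one maximal non-linear class has this property. It retains path analysis and identifiability, but requires Cauchy noise and ties the scale to the location. For any other noise, a non-linear LSNM between observed variables cannot be justified merely by assuming such a class for the underlying steps.

Our results do not classify classes that contain neither a linear mechanism with two parents nor a bounded non-constant mechanism. This case and vector-valued variables remain open.

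## A Theoretical Results

Two laws have the same *type* if an increasing affine map sends one to the other. We use three standard facts (Feller, 1971; Sato, 1999).

**(T) Convergence of types.** Suppose $\mu_n,\mu_n'$ have the same type and converge weakly to non-degenerate laws. Then the limits have the same type, and the connecting affine maps converge.

**(S) Stable laws.** Let $N$ be non-degenerate and $N'$ an independent copy. If $N+tN'$ has the type of $N$ for all $t>0$, then $N$ is stable. After an increasing affine map, its characteristic function for $\xi>0$ is one of the following:

- $\exp(-c\xi^\alpha)$, with $\alpha\in(0,2]\setminus\{1\}$ and $\operatorname{Re}c>0$;
- $\exp(-\xi-i\beta\xi\log\xi)$, with $\beta$ real. This is the case $\alpha=1$. The support is $\mathbb R$, and $\beta=0$ gives the Cauchy law.

**(P) Poisson formula.** Let $Z\sim\mathrm C(\zeta)$. For bounded measurable $u$, the expectation $\mathbb Eu(Z)$ is harmonic in $\zeta\in\mathbb H$. If $u$ is bounded and continuous on $\overline{\mathbb H}$ and harmonic on $\mathbb H$, then $\mathbb Eu(Z)=u(\zeta)$. In particular, $\mathbb Ee^{i\xi Z}=e^{i\xi\zeta}$ for $\xi>0$.

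By reflection, a continuous function on $\overline{\mathbb H}$ that is holomorphic or antiholomorphic and vanishes on $\mathbb R$ is zero.

### A.1 Proofs of Theorem 3 and Corollary 1

Order the $n$ nodes topologically, with inputs first. Let $u$ be bounded and continuous on $\overline{\mathbb H}^n$ and holomorphic on $\mathbb H^n$. For real $x_{<n}$, the function $u(x_{<n},\cdot)$ is a bounded pointwise limit of holomorphic functions, hence holomorphic. By (P),
$$\mathbb E[u(X_1,\dots,X_n)\mid X_{<n}]=u\big(X_{<n},F_n(X_{\mathrm{pa}(n)})\big).$$
The right side is a function of the same kind in $n-1$ variables. Iterating gives $\mathbb Eu(X_1,\dots,X_n)=u(z_1,\dots,z_n)$. The choice $u=e^{i\xi z_j}$ yields $X_j\sim\mathrm C(z_j)$. As a composition of the mechanisms, $z_j$ has the extension required by Definition 1.

For the corollary, $z_Y$ depends on $z_U$ only through $z_X$, which gives the composition formula. The observed conditional laws determine $F_{U\to X}$ and $F_{U\to Y}$ on $\mathbb R$, hence on $\mathbb H$. They thus determine $F_{X\to Y}$ on the open set $F_{U\to X}(\mathbb H)$, and by the identity theorem everywhere. $\square$

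### A.2 Proof of Theorem 1

Linear classes are clearly transitive, and holomorphic classes are transitive by Theorem 3. For the converse, we first record a lemma that is also used for Theorem 2.

**Lemma 1.** *Let $F:\mathbb R\to\mathbb H$ be continuous. Suppose the kernel $x\mapsto\mathrm C(F(x))$ sends each $\mathrm C(\zeta)$ to a Cauchy law $\mathrm C(\Theta(\zeta))$. Then $\Theta:\overline{\mathbb H}\to\mathbb H$ is a continuous extension of $F$ that is holomorphic or antiholomorphic.*

*Proof.* Continuity follows from (T). By (P), $e^{i\xi\Theta}$ is harmonic for all $\xi>0$. Hence $\Theta$ is smooth and
$$i\xi\,\Delta\Theta-4\xi^2\,\partial_\zeta\Theta\,\partial_{\bar\zeta}\Theta=0 .$$
Both coefficients vanish. Thus $\Theta$ is harmonic, and one of the real-analytic functions $\partial_\zeta\Theta$, $\partial_{\bar\zeta}\Theta$ vanishes identically. $\square$

Let $\mathcal C$ be transitive. An *extended network* may also contain noise-free nodes $b+\sum_ja_jZ_j$ with $a_j>0$, including constants. Let $\mathcal K$ be the set of kernels $x\mapsto\mathrm{law}(Y)$ given by extended networks with one input $x$, such that $Y$ has a density for every $x$. For each member of $\mathcal C$ with $k$ parents, $\mathcal K$ contains its restriction to each line $b+xa$ with $a\in[0,\infty)^k$.

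**Lemma 2.** *Every member of $\mathcal K$ is an LSNM.*

*Proof.* Take the given linear mechanism, feed constant inputs to all but two of its parents, and change units. This yields
$$b\pm a_1Z_1\pm a_2Z_2+\varepsilon N_0$$
for all $a_1,a_2,\varepsilon>0$ and all $b$, with fixed signs. If a sign is negative, freezing the other parent gives $-Z+\varepsilon N_0$, which can be inserted in front to correct that sign.

Each noise-free node can therefore be replaced by a network over $\mathcal C$ that computes the same sum up to an error of order $\varepsilon$. By continuity of the mechanisms, all nodes converge almost surely as $\varepsilon\to0$. For fixed $\varepsilon$, the laws of $Y$ at different $x$ have one type by transitivity. By (T), so do their limits. Since $Y$ is almost surely continuous in $x$, (T) also gives continuity of the location and scale. $\square$

**Case 1: every member of $\mathcal K$ has constant scale.**

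First let $x\mapsto\mathrm{law}(h(x)+V)$ belong to $\mathcal K$, with $h$ uniformly continuous. Let $W$ be any increasing affine image of an independent copy of $V$. The output $(x+W)+\varepsilon(h(x+W)+V)$ defines a member of $\mathcal K$. Hence, for fixed $x$, there are constants $c_\varepsilon$ with
$$W+\varepsilon h(x+W)+\varepsilon V\overset d=W+\varepsilon h(W)+\varepsilon V+c_\varepsilon ,$$
and $c_\varepsilon\to0$ as $\varepsilon\to0$. The variable $D=h(x+W)-h(W)$ is bounded. For fixed $v$ and small $\varepsilon$, we cancel the characteristic function of $\varepsilon V$ and get
$$\mathbb E\big[e^{iv(W+\varepsilon h(W))}(e^{iv\varepsilon D}-1)\big]=(e^{ivc_\varepsilon}-1)\,\mathbb Ee^{iv(W+\varepsilon h(W))}.$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. One $v\ne0$ with $\mathbb Ee^{ivW}\neq0$ shows that $c_\varepsilon/\varepsilon$ has a limit $c$. It follows that $\mathbb E[e^{ivW}(D-c)]=0$ for all $v\neq0$, so $D=c$ almost surely. Thus $w\mapsto h(x+w)-h(w)$ is constant on the support of $W$. Any two points lie in the support of some admissible $W$, so this function is constant on $\mathbb R$. As $x$ was arbitrary and $h$ is continuous, $h$ is affine.

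Now let $x\mapsto\mathrm{law}(f(x)+N)$ be any member of $\mathcal K$. For $s>0$, the output $f(x+sN')+N$ defines another member, so it has the law of $h_s(x)+V_s$ for some $h_s$ and $V_s$. Since $N'$ has a density, this law is uniformly continuous in $x$ in total variation. For every $\delta>0$, the total variation distance between $V_s$ and $V_s+t$ is bounded away from zero on $|t|\ge\delta$. Hence $h_s$ is uniformly continuous, and therefore affine. By (T), $h_s(x)-h_s(0)\to f(x)-f(0)$ as $s\to0$, so $f$ is affine.

For a member of $\mathcal C$ with several parents, restriction to coordinate lines shows that $g$ is constant and $f$ is a polynomial. As $f$ is affine along every direction in the positive orthant, its degree is at most one. All members of $\mathcal C$ are thus linear.

**Case 2: some $K_0\in\mathcal K$, given by $f(x)+g(x)N$, has non-constant $g$.**

*Step 1: all laws have one stable type.* Let $W\sim K(x_0)$ be independent of $N$, for any $K\in\mathcal K$ and $x_0\in\mathbb R$. For $c>0$, the output $f(x)+g(x)N+cW$ defines a member of $\mathcal K$. So the type of $N+tW$ is constant for $t\in\{c/g(x):x\in\mathbb R\}$. As $c$ varies, the interiors of these intervals cover $(0,\infty)$. The type is therefore the same for all $t>0$.

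Letting $t\to0$, and $t\to\infty$ after dividing by $t$, (T) shows that $N$, $N+tW$ and $W$ have the same type. Thus every law produced by $\mathcal K$ has the type of $N$, and $N$ is stable. We normalize $N$ as in (S), adjusting $f$ and $g$.

*Step 2: this type is Cauchy.* Let $Z=m+sN_0$ with $s>0$, where $N_0,N_1,\dots$ are independent copies of $N$. For positive weights $a_j$ that sum to one, averaging parallel copies of $K_0$ shows that
$$f(Z)+g(Z)\sum_ja_jN_j\quad\text{has the type of }N.\tag{1}$$
We show that $g(Z)$ is almost surely constant unless $N$ is Cauchy. Since $m$ and $s$ are arbitrary, this would make $g$ constant, a contradiction.

Suppose $\alpha=1$ and $\beta\ne0$. With $n$ equal weights, the sum in (1) has the law of $N+\beta\log n$. Dividing (1) by $\log n$ gives the limit $\beta g(Z)$. This variable has a fixed sign, so it cannot have the type of $N$. By (T), it is degenerate.

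Suppose $\alpha\neq1$, and put $G=g(Z)^\alpha$. The characteristic function of $f(Z)+r^{1/\alpha}g(Z)N$ at $\xi>0$ is
$$\Phi(\xi,r)=\mathbb E\exp\big(i\xi f(Z)-cr\xi^\alpha G\big),$$
which is real-analytic in $r>0$. With two weights, $r=a_1^\alpha+a_2^\alpha$ covers a bounded open interval $J$. By (1), for $r\in J$ there are real $M_r,\tau_r$ with
$$\Phi(\xi,r)=\exp(i\xi M_r-c\,\tau_r\xi^\alpha)\qquad\text{for all }\xi>0.\tag{2}$$

Fix $R>\sup J$ and choose $\xi_0$ such that $|\Phi-1|<1/2$ on $(0,\xi_0]\times(0,R)$. For $r\in J$, continuity in $\xi$ gives
$$\operatorname{Log}\Phi(\xi_0,r)=i\xi_0M_r-c\,\tau_r\xi_0^\alpha .$$
As $i$ and $c$ are linearly independent over $\mathbb R$, this equation extends $M_r$ and $\tau_r$ to real-analytic functions on $(0,R)$. By the identity theorem, (2) holds on $(0,R)$. Moreover, $\tau_r>0$ because the law has a density.

Hence $r^{-1/\alpha}f(Z)+g(Z)N$ has the type of $N$ for all $r>0$. Letting $r\to\infty$, so does $g(Z)N$. This means $\mathbb Ee^{-c\xi^\alpha G}=\exp(i\xi M-c\tau\xi^\alpha)$ for some real $M,\tau$. By analytic continuation,
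$$\mathbb Ee^{-wG}=\exp(\kappa w^{1/\alpha}-\tau w)\quad\text{for }\operatorname{Re}w>0,\qquad\kappa=iMc^{-1/\alpha}.$$

- If $\alpha<1$, then $w^{1/\alpha}$ grows superlinearly and its argument covers an interval longer than $\pi$. Boundedness of the left side forces $\kappa=0$.
- If $\alpha>1$, positivity for $w>0$ forces $0=\operatorname{Im}\kappa=M\operatorname{Re}c^{-1/\alpha}$. Since $\operatorname{Re}c^{-1/\alpha}>0$, again $\kappa=0$.

In both cases $G=\tau$ almost surely. So $N$ must be Cauchy.

*Step 3: members of $\mathcal K$ are holomorphic.* By Steps 1 and 2, Lemma 1 applies to every member of $\mathcal K$. Suppose one of them has a non-constant antiholomorphic extension $\Theta$ with boundary function $F$.

For $\lambda>0$, the kernel $\mathrm C(F(x)+\lambda x)$ is in $\mathcal K$. Let $\Theta_\lambda$ be its extension. If $\Theta_\lambda$ is antiholomorphic, it equals $\Theta(\zeta)+\lambda\bar\zeta$, which leaves $\mathbb H$ when $\lambda>\operatorname{Im}\Theta(i)$. For such $\lambda$, $\Theta_\lambda$ is therefore holomorphic.

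The function $\Theta_\lambda(z)-\lambda z$ on $\overline{\mathbb H}$ and the function $\Theta(\bar z)$ on the lower half-plane agree on $\mathbb R$. Together they form an entire function with imaginary part at least $-\lambda|z|$. By the Borel–Carathéodory inequality, it is affine. Thus every non-constant antiholomorphic extension has the form $\Theta(\zeta)=a\bar\zeta+b$, where $a<0$ because $\Theta$ maps into $\mathbb H$.

Such a kernel has constant scale, so the extension $\Theta_0$ of $K_0$ is holomorphic. It is also not affine. Applying $K_0$ after the kernel above gives a member of $\mathcal K$ with extension $\Theta_0(a\bar\zeta+b)$. This is antiholomorphic and not affine in $\bar\zeta$, a contradiction.

*Step 4: several parents.* Every member of $\mathcal C$ has the form $x\mapsto\mathrm C(F(x))$ with $x\in\mathbb R^k$. Feed it independent parents $Z_j\sim\mathrm C(\zeta_j)$. By Step 1 and (T), the output has law $\mathrm C(\Theta(\zeta))$, where $\Theta:\overline{\mathbb H}^k\to\mathbb H$ is a continuous extension of $F$, and
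$$e^{i\Theta(\zeta)}=\mathbb Ee^{iF(Z_1,\dots,Z_k)}.$$
Integrate over $Z_j$ first. By Step 3, the right side is an average of holomorphic functions of $\zeta_j$ that are bounded by one. So $e^{i\Theta}$ is continuous and separately holomorphic, hence holomorphic. The same holds for its continuous logarithm $i\Theta$. $\square$

### A.3 Proof of Theorem 2

Sufficiency follows from (P), since $e^{i\xi\Theta}$ is bounded and harmonic whenever $\Theta:\mathbb H\to\mathbb H$ is holomorphic or antiholomorphic.

For necessity, identify $\zeta=m+is\in\mathbb H$ with the map $t\mapsto m+st$. Then $\mathbb H$ is a group with product $\zeta\cdot\omega=m+s\omega$ and identity $i$. Let $K$ have noise $N$ with density $q$, and write $q_\zeta$ for the law of $m+sN$. Let $\tilde K$ have noise $\tilde N$ with density $p$, and define $p_\zeta$ likewise.

Put $\theta=f+ig$, standardizing $N$ so that $\theta(0)=i$. The closure $\Gamma$ of $\theta(\mathbb R)$ is compact in $\mathbb H$. We have
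$$Kq_\zeta=\int q_\omega\,\nu_\zeta(d\omega),$$
where $\nu_\zeta$ is the law of $\theta(m+sN)$ and has support $\Gamma$. Let $\Lambda$ be the subgroup generated by $\theta(\mathbb R)$. By hypothesis, the types of $Kq_\zeta$ and of $\tilde Kq_\zeta$ are constant on each coset $\zeta\cdot\Lambda$.

*Step 1: $\Lambda=\mathbb H$.* Suppose two values of $\theta$ do not commute. By continuity, the commutators fill an interval of translations, so $\Lambda$ contains all translations. Also, $g$ is then non-constant, so $\Lambda=\mathbb H$.

Otherwise, $\Lambda$ is the group of translations or the group of dilations about a point $t_0$. For $\gamma\in\Lambda$, let $\eta\in\mathbb H$ map $Kq_\zeta$ to $Kq_{\zeta\cdot\gamma}$. We claim that $\eta\in\Lambda$.

- For translations, both laws are those of $N$ plus a bounded variable. If $\eta$ or its inverse had scale $\lambda<1$, then for some $C$ we would have $\mathbb P(|N|>t+C)\le\mathbb P(|N|>(t-C)/\lambda)$. This fails for large $t$, since $q>0$.
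- For dilations, both laws have strictly increasing distribution functions with value $\mathbb P(N\le t_0)$ at $t_0$. So $\eta$ fixes $t_0$.

Thus $\nu_{\zeta\cdot\gamma}$ and $\eta\cdot\nu_\zeta$ are compactly supported laws on $\Lambda\cong\mathbb R$. They have the same convolution with the law of $N$, or of $\log|N-t_0|$, respectively. Their characteristic functions are entire and agree near zero, so the laws are equal. Comparing supports gives $\eta\cdot\Gamma=\Gamma$, hence $\eta=i$ and $\nu_{\zeta\cdot\gamma}=\nu_\zeta$.

For translations, let $s\to0$. For dilations, let $\gamma$ shrink to $t_0$. In both cases $\theta$ is constant, a contradiction.

So $\Lambda=\mathbb H$. By (T), there is a continuous $\Theta:\overline{\mathbb H}\to\mathbb H$ with $\tilde Kq_\zeta=p_{\Theta(\zeta)}$. Its boundary values are the location and scale of $\tilde K$. Likewise, $Kq_i=q_{\omega_0}$ for some $\omega_0\in\mathbb H$. Applying $\gamma\in\mathbb H$ and then $\tilde K$ to the last identity gives
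$$\int p_{\Theta(\gamma\cdot\omega)}\,\nu_i(d\omega)=p_{\Theta(\gamma\cdot\omega_0)}.\tag{3}$$

*Step 2: small non-trivial mixtures.* Choose $x_0\in\mathbb R$ such that $\Theta|_{\mathbb R}$ is not constant near $x_0$. We claim that there are $\gamma_n\in\mathbb H$ with $\gamma_n\to x_0$ such that $\Theta$ is not constant on $\gamma_n\cdot\Gamma$.

Otherwise, $\Theta(\gamma\cdot\omega)=\Theta(\gamma)$ for all $\omega\in\Gamma$ and all $\gamma$ in a half-disc $B$ centred at $x_0$. By Step 1 and Baire's theorem, some power $V$ of $\Gamma\cup\Gamma^{-1}$ is a compact neighbourhood of $i$. For $\gamma$ in a smaller half-disc, $\gamma\cdot V\subset B$, and so $\Theta$ is constant on $\gamma\cdot V$. Hence $\Theta$ is constant on the smaller half-disc, contradicting the choice of $x_0$.

For $\omega\sim\nu_i$, write
$$\Theta(\gamma_n\cdot\omega_0)^{-1}\cdot\Theta(\gamma_n\cdot\omega)=B_n+i(1+A_n),$$
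with the inverse taken in the group. Then $(A_n,B_n)$ is non-degenerate and tends to zero uniformly. Taking it independent of $\tilde N$, equation (3) reads
$$\tilde N\overset d=\tilde N+B_n+A_n\tilde N .$$

*Step 3: Pearson's equation.* Let $\varepsilon_n=|\mathbb EA_n|+|\mathbb EB_n|+\mathbb E(A_n^2+B_n^2)$. Along a subsequence, the limits
$$P(t)=\lim\frac{\mathbb E(B_n+A_nt)^2}{2\varepsilon_n},\qquad Q(t)=\lim\frac{\mathbb E(B_n+A_nt)}{\varepsilon_n}$$
exist. They are polynomials of degree at most two and one, not both zero, and $P\geq0$. For $u\in C_c^\infty$, Taylor expansion with remainder $o(\varepsilon_n)$ gives $\mathbb E[(Pu''+Qu')(\tilde N)]=0$.

So $(Pp)'-Qp$ is constant as a distribution. Test it against $\chi(t/R)/R$, where $\chi\in C_c^\infty$ has integral one, and let $R\to\infty$. By dominated convergence, the constant is zero:
$$(Pp)'=Qp.\tag{4}$$

In particular, $P\not\equiv0$. A real root $t_0$ of $P$ would be double, and (4) would give $Q(t_0)=0$. Then $p$ would be a multiple of a power of $t-t_0$ on $(t_0,\infty)$, which is not integrable. So either $P$ is constant and $p$ is Gaussian, or after standardizing the noise, $P=1+t^2$, $Q=l_0+l_1t$ and
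$$p(t)\propto(1+t^2)^{l_1/2-1}e^{l_0\arctan t},\qquad l_1<1.\tag{5}$$
We call $l=l_0+il_1$ the parameter of $p$. The Cauchy law has $l=0$. Since $\tilde K=K$ is allowed, the same alternative holds for $q$.

*Step 4: $q$ is not Gaussian.* Otherwise, take $\tilde K=K$ with standard Gaussian noise. Let $Z\sim q_\zeta$ and $\Theta(\zeta)=M+iS$. Then
$$\mathbb E\exp\big(\lambda f(Z)+\lambda^2g(Z)^2/2\big)=\exp(\lambda M+\lambda^2S^2/2)\quad\text{for all }\lambda\in\mathbb R.$$
Letting $\lambda\to\infty$ gives $S=\sup g$ for every $\zeta\in\mathbb H$. By continuity at the boundary, $g$ is constant. The identity then says $f(Z)=M$ almost surely, so $K$ is constant, a contradiction. Hence $q$ has the form (5), with a parameter that we call $k$.

*Step 5: conformality.* Suppose $p$ has the form (5). With $t=(y-m)/s$, the derivatives $\partial_m,\partial_s,\partial_m^2,\partial_m\partial_s,\partial_s^2$ of the density $p_\zeta(y)$ are
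$$-\frac{p'}{s^2},\qquad-\frac{(tp)'}{s^2},\qquad\frac{p''}{s^3},\qquad\frac{(tp)''}{s^3},\qquad\frac{(t^2p)''}{s^3}.$$
By (4), $p_\zeta$ is annihilated by
$$\mathcal D_l=\Delta+s^{-1}(l_0\partial_m+l_1\partial_s).$$
Up to a factor, this is the only linear relation among the five derivatives. Indeed, as in Step 3, any relation gives $(\hat Pp)'=\hat Qp$ with $\deg\hat P\le2$ and $\deg\hat Q\le1$. Since $p'/p=(l_0+(l_1-2)t)/(1+t^2)$, the polynomial $1+t^2$ divides $\hat P$, and $\hat P$ determines $\hat Q$.

For $u\in C_c$, put $U(\omega)=\int u\,dp_\omega$. Then $U\circ\Theta$ is the integral of a bounded function against $q_\zeta$. It is therefore smooth and annihilated by $\mathcal D_k$. Since the first derivatives of $p_\omega$ are linearly independent, two such functions $U$ give local coordinates. So $\Theta=\Theta_1+i\Theta_2$ is smooth, and the chain rule gives
$$\sum_{a,b}\langle\nabla\Theta_a,\nabla\Theta_b\rangle\,\partial_a\partial_bU+\sum_a(\mathcal D_k\Theta_a)\,\partial_aU=0$$
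for all $u$. By uniqueness of the relation, there is a continuous $\rho\ge0$ with
$$\langle\nabla\Theta_a,\nabla\Theta_b\rangle=\rho\,\delta_{ab},\qquad\mathcal D_k\Theta=\rho\,l/\Theta_2 .$$
As $\Theta$ is not constant, $\{\rho>0\}$ has a connected component $\Omega$. There $\Theta$ is holomorphic or antiholomorphic, hence harmonic. Its differential $D\Theta$ thus satisfies
$$D\Theta[k]=(s\rho/\Theta_2)\,l\quad\text{on }\Omega.\tag{6}$$

*Step 6: both noise laws are Cauchy.* First take $\tilde K=K$, so that $l=k$. Suppose $k\ne0$. By (6), the similarity $D\Theta$ maps $k$ to a positive multiple of $k$. The complex derivative of $\Theta$, or of $\bar\Theta$, then has constant argument on $\Omega$, and is therefore constant. So $\rho$ is a positive constant on $\Omega$, which forces $\Omega=\mathbb H$. Then $\Theta$ is an invertible affine map, contradicting the boundedness of $\theta$. Thus $k=0$, and $q$ is Cauchy.

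Now let $\tilde K$ be general. If $p$ were standard Gaussian, $\exp(i\xi\Theta_1-\xi^2\Theta_2^2/2)$ would be harmonic for all $\xi$ by (P). Its Laplacian is this function times a polynomial in $\xi$. The coefficient of $\xi^4$ gives $\nabla\Theta_2=0$, and then that of $\xi^2$ gives $\nabla\Theta_1=0$, a contradiction. So $p$ has the form (5), and (6) with $k=0$ gives $l=0$. Lemma 1 completes the proof. $\square$

### A.4 Proof of Theorem 4

**Lemma 3.** *Let $p(x,y)>0$ be a density for which $Y$ given $X$ is a holomorphic LSNM with function $F$. If $p(\cdot,y)$ is proportional to a Cauchy density for three values of $y$, then $F$ is fractional linear.*

*Proof.* Write
$$1/p=A(x)|y-F(x)|^2=A(x)y^2-2B(x)y+C(x),\qquad A>0 .$$
The three values of $y$ show that $A,B,C$ are polynomials of degree at most two. The polynomial $D=AC-B^2$ is positive on $\mathbb R$. The identity $(AF-B)^2=-D$ holds on $\mathbb R$, hence on $\mathbb H$. So the zeros of $D$ in $\mathbb H$ have even order, as do their conjugates.

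Therefore $D=R^2$ for a real polynomial $R>0$ of degree at most two, and $AF=B+iR$. If $A$ has degree two, it has a zero in $\mathbb H$. This is also a zero of $B+iR$, and cancelling it makes $F$ fractional linear. Otherwise $A$ is constant, and $F$ is a polynomial with $|F|^2=C/A$ on $\mathbb R$. Hence $F$ is affine. $\square$

We prove the theorem by induction on the number of nodes. If $\mathcal G'$ has no edges, the variables are independent, so $\mathcal G$ has none either. Otherwise, let $j$ be a sink of $\mathcal G'$ that has a parent. Then $X_j$ is Cauchy given all other variables.

Suppose $j$ has children in $\mathcal G$. Fix a topological order of $\mathcal G$, let $k$ be the last child of $j$, and let $S$ be the initial segment that ends at $k$. No factor of the density outside $S$ involves $x_j$, so $X_j$ is also Cauchy given $X_{S\setminus\{j\}}$. Condition on any value of $X_{S\setminus\{j,k\}}$. By Lemma 3, $F_k$ is fractional linear in $x_j$, contrary to the assumption.

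So $j$ is a sink of both graphs. In each, its parents are exactly the variables on which its full conditional law depends. Remove $j$ and apply the induction hypothesis. $\square$

### A.5 Proof of Theorem 5

We use the one-dimensional logarithmic Hardy–Littlewood–Sobolev inequality (Carlen & Loss, 1992; Beckner, 1993). If $Z,Z'$ are iid with finite differential entropy $h(Z)$ and $\mathbb E\log(1+Z^2)<\infty$, then
$$h(Z)\le\mathbb E\log|Z-Z'|+\log2\pi,\tag{7}$$
with equality if and only if $Z$ is Cauchy.

By Theorem 3, $Y$ is Cauchy. Let $(U,V)$ be either $(X,Y)$ or $(Y,X)$. The joint density is continuous, positive and bounded, so $p(v\mid u)\le C(1+u^2)$ for some $C$. Let $V'$ be a conditionally independent copy of $V$ given $U$. We first show that
$$\frac1{T-1}\sum_t\log|v_{[t+1]}-v_{[t]}|\;\overset p\longrightarrow\;\mathbb E\log|V-V'|.\tag{8}$$

Clip the logarithm to $[-R,R]$. Given the sorted values $u_{(t)}$, the summands are bounded and 1-dependent, so their average has variance $O(R^2/T)$. Their conditional means are $\kappa(u_{(t)},u_{(t+1)})$ for a bounded continuous function $\kappa$. The gaps between sample points vanish on compact intervals, so the average of these means tends to $\mathbb E\kappa(U,U)$. This proves the clipped version of (8).

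Clipping from above changes $\log|v-v'|$ by at most $(\log(2|v|)-R)_++(\log(2|v'|)-R)_+$. Clipping from below changes its conditional expectation by at most
$$\int_R^\infty\min\{1,\,2C(1+u^2)e^{-r}\}\,dr\le4\big(2C(1+u^2)\big)^{1/4}e^{-R/4}.$$
Each observation occurs in at most two summands, and both marginals are Cauchy. The expected clipping error therefore tends to zero as $R\to\infty$, uniformly in $T$. The same bounds apply to the right side of (8), which proves (8).

For a Cauchy variable, $h(V)=\log(2\pi\,\mathrm{IQR}(V))$. The conditional laws of $V$ have bounded densities and, for almost every $u$, a finite logarithmic moment. Hence (7) applies to them, and
$$S_{U\to V}\overset p\longrightarrow h(V)-\log2\pi-\mathbb E\log|V-V'|\;\le\;h(V)-h(V\mid U)=\mathrm I(X;Y).$$
The density bound makes all these terms finite. Equality holds exactly when almost every conditional law of $V$ is Cauchy. This is true in the causal direction. By Lemma 3, it can hold in the anti-causal direction only if $F$ is fractional linear. $\square$
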